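# The Cost Increase of Complete Selections of Primary Effects: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A selection of primary effects is complete if it leaves every solvable problem solvable. We ask how much longer a complete selection can make the solutions. A propositional domain with $n$ atoms has $2^n$ states, which suggests an exponential bound. This bound holds for total-order justified plans, but it fails for partial-order planning.

For a causal-link planner such as UCPOP, we show that the worst-case cost increase is $\mathrm{Ack}(\Theta(n))$, where Ack is the Ackermann function. The lower bound needs only *one side effect in the entire domain*. With two side effects, deciding whether a selection is complete is Ackermann-complete.

For the primary-effect justified partial-order plans of Fink and Yang, the cost increase has no multiply recursive bound, even when plans consist of two chains. We prove that it has a computable bound when the number of chains is bounded.

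## 1 Introduction

A primary-effect restricted planner may insert an operator only to achieve one of its designated *primary* effects. The remaining *side* effects can be used once the operator is in the plan. Fink and Yang [1997] formalized this technique and identified two of its dangers: a problem may become unsolvable, and its solutions may become more expensive. They measured the second danger by the *cost increase*, the ratio of the cheapest permitted solution to the optimal one. They also suggested carrying their techniques over to UCPOP [Penberthy and Weld, 1992].

In their work, the acceptable cost increase is a parameter supplied by the user. We ask what happens without this parameter. *If a selection is known to be complete, how large can its cost increase be?*

Earlier results point to a modest answer. Propositional planning is PSPACE-complete, and a shortest plan never repeats a state [Bylander, 1994]. Work on the complexity of justification has concentrated on removing unnecessary steps from a given plan [Fink and Yang, 1992; Olz and Bercher, 2019]. Ackermann-complete planning problems are known, but they come from richer languages, such as recursive task networks [Dekker and Behnke, 2024]. We know of no such result for primary effects, which change neither the states nor the meaning of the operators.

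We first illustrate why counting states does not bound the solutions (Section 1.1) and then state our results (Section 1.2).

### 1.1 Motivating Examples

**Example 1**
A bakery has an operator **fire-oven**, whose primary effect is `bread` and whose side effect is `warm-kitchen`. Raising a batch of dough requires the warmth and uses it up, so ten batches need ten firings.

A causal-link planner may insert a firing only for a step that requires `bread`, and only once for each such step. It must therefore bring ten such steps into the plan, even if one firing would satisfy them all. A step that discards the bread separates all later requests from all earlier firings. Thus, the unused requests form a counter that can be incremented, decremented, and reset. No state of the world records its value.

**Example 2**
Two workers perform two chains of steps, and the steps of the first worker are justified by preconditions of the second. A justification is void if another step repeats the effect *necessarily* in between. If the steps of the first worker all repeat one another's effects, then their justifications must be distinct and must keep their order. They behave like messages in a queue of unbounded length.

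### 1.2 Overview of the Results

Let $A_1(m)=2m$, and let $A_{k+1}(m)$ be the result of applying $A_k$ to the number 1, $m$ times in succession. Thus, $A_2(m)=2^m$, and $A_3(m)$ is a tower of $m$ twos. We write $\mathrm{Ack}(k)=A_k(k)$. Table 1 shows our bounds for operators of unit cost.

| Permitted solutions | Worst cost increase of a complete selection |
|---|---|
| Justified total-order plans | less than $3^n$ (Theorem 1) |
| Plans of a causal-link planner | between $\mathrm{Ack}(\lfloor (n-6)/7\rfloor)$ and $\mathrm{Ack}(2n+5)$ (Theorems 1 and 2) |
| Justified plans with at most $w$ chains, $w\ge2$ | computable, with no multiply recursive bound (Theorems 4 and 5) |
| All justified partial-order plans | no multiply recursive bound (Theorem 4) |

Table 1: The cost increase in domains with $n$ atoms.

Small domains already show the effect. We construct a domain with 33 atoms in which all effects but one are primary. The causal-link planner can solve every problem in this domain. However, for one problem that has a one-operator solution, every plan it can return is longer than a tower of 65,535 twos.

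We also prove that testing completeness for this planner is Ackermann-complete, even with two side effects (Theorem 3).

These bounds draw on the theory of lossy and reset counter machines [Urquhart, 1999; Schnoebelen, 2010]. Reachability in such machines is primitive recursive for every fixed number of counters [Figueira *et al.*, 2011; Schmitz, 2019], so the encoding in Example 1 would need an unbounded number of side effects. Our main technical step is to let many counters share one side effect. The machine then cannot control which counter it decrements, and we design programs that tolerate every such choice.

### 1.3 Outline of the Article

Section 2 gives the definitions, and Section 3 proves the upper bounds for total-order and causal-link planning. In Section 4, we construct the domains with one side effect. Section 5 determines the complexity of testing completeness. We turn to justified partial-order plans in Section 6 and list the remaining questions in Section 7.

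## 2 Planning with Primary Effects

We describe the planning domains (Section 2.1) and two ways of restricting their solutions (Sections 2.2 and 2.3).

### 2.1 Domains and Plans

A *domain* has $n$ atoms and finitely many operators. An operator has a consistent list of precondition literals and a consistent set of effect literals. It *touches* a literal $l$ if $l$ or $\neg l$ is among its effects. A *selection* marks each effect as primary or side.

A *problem* consists of an initial state, which assigns a value to every atom, and a goal, which is a consistent set of literals. A *plan* is a partially ordered set of *steps*, that is, occurrences of operators. We write $\alpha<\beta$ if $\alpha$ is necessarily before $\beta$. The goal literals are the preconditions of a dummy step that follows all others and is not counted. The cost of a plan is its number of steps. Its *width* is the least number of chains that partition its steps.

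A plan is a *solution* if all its linearizations are correct. By the ground case of the truth criterion [Chapman, 1987], this holds exactly when every precondition $l$ of every step $\alpha$, including the goal, satisfies two conditions:

- **(T1)** $l$ holds initially, or some step before $\alpha$ achieves $l$.
- **(T2)** For every step $\delta\ne\alpha$ with effect $\neg l$, either $\alpha<\delta$, or $\delta<\eta<\alpha$ for some step $\eta$ that achieves $l$.

Given a class of permitted plans, a selection is *complete* if every solvable problem has a permitted solution. Its *cost increase* is the largest ratio between the sizes of a smallest permitted solution and a smallest solution, over solvable problems whose goal is not initially true.

### 2.2 Justified Plans

The first class of permitted plans is due to Fink and Yang [1997].

**Definition 1** *A step $\beta$ is* justified *by a precondition $l$ of $\alpha$ if $l$ is a primary effect of $\beta$, $\beta<\alpha$, and no step $\gamma$ with $\beta<\gamma<\alpha$ touches $l$. A plan is* justified *if all its steps are.*

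### 2.3 A Causal-Link Planner

The second class consists of the plans returned by Prim-POP (Figure 1). This algorithm is the propositional core of UCPOP, with insertion restricted to primary effects.

> **Prim-POP**
> 1. If every precondition has a causal link, return the plan.
> 2. Choose a precondition $l$ of a step $\alpha$ that has no link.
> 3. Choose a producer $\beta$, which is either
>    - (A) the initial state or an existing step, possibly before $\alpha$, that provides $l$, or
>    - (B) a new step that has $l$ as a *primary* effect.
> 4. Add a link for $l$ from $\beta$ to $\alpha$, and order $\beta$ before $\alpha$.
> 5. While some step negates the literal of a link and is possibly between its ends, order that step before the producer or after the consumer.
> 6. Go to line 1.

Figure 1: A primary-effect restricted causal-link planner.

The choice in line 2 matters, because a side effect becomes available only after its step has been inserted. We allow the planner to backtrack over all choices, including this one.

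Our lower bounds also hold without backtracking in line 2. We call a rule for line 2 *orderly* if it takes the preconditions of each individual step in their listed order; it may interleave different steps arbitrarily. Stack and queue agendas that keep the listed order are examples. The selections in Section 4 are complete under every orderly rule.

## 3 Upper Bounds on the Solution Size

We characterize the plans of Prim-POP (Section 3.1) and then show how to shorten them (Section 3.2).

### 3.1 Sponsored Plans

**Definition 2** *In a total-order plan, a precondition $l$ of $\alpha$ may* sponsor *an earlier step $\beta$ if $l$ is a primary effect of $\beta$ and no step between them has effect $\neg l$. The plan is* sponsored *if its steps can be given pairwise distinct sponsors.*

Here, two occurrences of a literal as preconditions of different steps count as distinct.

**Lemma 1** *A total-order plan is a linearization of a plan that Prim-POP can return if and only if it is a sponsored solution.*

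**Proof** In a returned plan, let each step be sponsored by the precondition for which it was inserted. The sponsors are distinct because a precondition receives only one link. Line 5 ensures the other requirements.

Conversely, take a sponsored solution. Insert its steps from last to first, each for its sponsor. Then link every remaining precondition to its latest preceding achiever, or to the initial state if there is none. Resolve all threats according to the given total order. □

### 3.2 Shortening a Plan

**Theorem 1** *Consider a problem in a domain with $n$ atoms.*

**Total order:** *If it has a justified total-order solution, then it has one with fewer than $3^n$ steps.*

**Causal links:** *If Prim-POP can solve it, then Prim-POP can return a solution with at most $\mathrm{Ack}(2n+5)$ steps.*

**Proof** The idea is to extend the state with the numbers of steps that are waiting for their sponsors.

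Take a sponsored solution, and let $s_i$ be its state after $i$ steps. Call a step *pending at $i$* if it is among the first $i$ steps and its sponsor is not. Let $y_i(l)$ be the number of pending steps whose sponsor is an occurrence of $l$. Then $y_i(l)\le i$, and $y_i(l)=0$ unless $l$ holds in $s_i$.

Suppose that $i<j$, $s_i=s_j$, and $y_i\le y_j$ in every coordinate. Deleting steps $i+1,\dots,j$ leaves a solution. We give the steps pending at $i$ distinct sponsors, with the same literals, taken from the steps pending at $j$. Each new interval between a step and its sponsor joins parts of two old intervals for the same literal. Hence, the shorter solution is sponsored.

In a justified total-order plan, the justifying preconditions are distinct sponsors whose intervals contain no step touching their literal. The deletion preserves this property. Moreover, $y_i(l)\le1$, so there are at most $3^n$ pairs $(s_i,y_i)$. A shortest justified solution cannot repeat a pair, which proves the first part.

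For the second part, take a shortest sponsored solution. It has no $i<j$ as above. We bound its length by the usual decomposition argument for Dickson's lemma; see [Figueira *et al.*, 2011].

A *box* is the set of pairs $(s,y)$ obtained by fixing $s$ and some of the $n$ coordinates of $y$ that correspond to literals of $s$. Its *dimension* is the number of free coordinates. We process $i=0,1,\dots$, maintaining a list of boxes that covers all unprocessed pairs $(s_i,y_i)$. Initially, the list has $2^n$ boxes of dimension $n$.

At move $i$, we pick a box containing $(s_i,y_i)$. Every later pair in this box is smaller than $y_i$ in some free coordinate. We can thus replace the box by at most $ni$ boxes of the next lower dimension, or discard it if its dimension is zero.

Let $S$ be two plus the number of moves made plus the number of listed boxes. This quantity starts at $2^n+2$ and never decreases, and one move raises it to at most $(n+1)S\le S^2$. We claim that, for $R\ge4$, any stretch of moves in dimensions below $j$ that starts with $S\le R^2$ ends with $S\le A_{2j+2}(R)$.

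For $j=0$, the stretch is empty and $R^2\le2^R$. For the inductive step, put $k=2j+2$. A stretch in dimensions at most $j$ has at most $R^2$ moves in dimension $j$. It therefore splits into at most $R^2+1$ pieces, each consisting of at most one such move followed by lower moves. Each piece takes $S$ to at most $A_k(S)$. The final value is at most
$$A_k^{R^2+1}(R^2)\le A_{k+1}(2R^2+1)\le A_{k+1}(A_{k+2}(R-1))=A_{k+2}(R).$$

Taking $j=n+1$, we bound the size of the plan by $A_{2n+4}(2^n+2)\le \mathrm{Ack}(2n+5)$. □

The SNLP planner [McAllester and Rosenblitt, 1991] also protects a link from steps that *repeat* its literal. The proof of Lemma 1 shows that, with this protection, the linearizations of the returned plans are exactly the justified total-order solutions. The bound $3^n$ then applies. We next show that no primitive recursive bound holds without it.

## 4 The Cost of One Side Effect

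We define machines whose counters are shared (Section 4.1), translate them into domains (Section 4.2), and construct a machine all of whose accepting runs are long (Section 4.3).

### 4.1 Pool Machines

A *pool machine* has finitely many control states and finitely many counters, which hold natural numbers and are partitioned into *pools*. An instruction leads from a state $q$ to a state $q'$ and performs one of three actions:

- **inc** $c$ adds one to the counter $c$.
- **reset** $R$ sets the counters in the set $R$ to zero. If $R$ is empty, it does nothing.
- **pay** $P$ subtracts one from *any* positive counter of the pool $P$, and is blocked if there is none.

The machine is nondeterministic. It starts in $q_{\rm start}$ with all counters zero and *accepts* if some run reaches $q_{\rm acc}$. By adding one state, we assume that $q_{\rm start}\ne q_{\rm acc}$ and that the only instruction incident to $q_{\rm start}$ leaves it and resets all counters.

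### 4.2 From Machines to Domains

The domain of a machine has an atom for each control state, an atom for each counter, and an atom $t_P$ for each pool $P$. Table 2 lists its operators. In this table, $\mathrm{Set}(q)$ consists of $q$, the negations of all other control atoms, and the negations of all atoms $t_P$. The effects $t_P$ of the operators **token**$(P)$ are the only side effects.

| Operator | Preconditions, in order | Effects |
|---|---|---|
| **inc** $c$, from $q$ to $q'$ | $c,\ q'$ | $\mathrm{Set}(q)$ |
| **pay** $P$, from $q$ to $q'$ | $t_P,\ q'$ | $\mathrm{Set}(q)$ |
| **reset** $R$, from $q$ to $q'$ | $q'$ | $\mathrm{Set}(q)$, and $\neg c$ for $c\in R$ |
| **token**$(P)$ | none | all $c\in P$, and the side effect $t_P$ |
| **begin** | none | $q_{\rm acc}$, and the negations of all other atoms |
| **finish** | $q_{\rm start}$ | all atoms |
| **clear**$(a)$, for each atom $a$ | none | $\neg a$ |

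Table 2: The domain of a pool machine.

The machine runs from the end of the plan toward its beginning. In the *test problem*, all atoms are initially false and the goal is $\{t_P\}$ for one pool $P$. The single step **token**$(P)$ solves this problem.

**Lemma 2**

*(a) If the machine accepts, then Prim-POP can solve every problem in the domain, under every orderly rule.*

*(b) If Prim-POP returns a plan of size $L$ for the test problem, then the machine has an accepting run of length less than $L$.*

**Proof** (a) If the goal has no positive literal, **clear** steps suffice. Otherwise, fix an accepting run. Match every payment with a distinct earlier increment of the counter it decrements, with no reset of that counter in between.

Form a sequence consisting of **begin**, the instructions of the run in reverse order, **finish**, and one **clear** step for each negative goal literal. For every increment, add a **token** step of its pool. Place this token immediately before the matching payment, or immediately before the increment if it is unmatched.

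Link the counter precondition of each increment to its token, and the precondition $t_P$ of each payment to the token just before it. Link each control precondition to the preceding instruction or to **begin**. Link the goal to **finish** and the **clear** steps. No step in the sequence violates a link.

The planner builds these links as the rule selects their preconditions, inserting each producer when it is first needed and resolving threats according to the sequence. Only the links for $t_P$ into payments use side effects. A payment enters the plan only after the control preconditions of all earlier instructions of the run have been linked. Since the rule is orderly, the counter precondition of its matching increment has been linked as well. The required token is therefore already in the plan.

(b) By Lemma 1, we have a sponsored solution of size $L$. Its last step is sponsored by the goal, so it is **finish**. Consider the first **finish** and the last **begin** before it; such a **begin** exists because all control atoms are initially false. Between these two steps, at most one control atom holds at a time. Hence, the instruction steps between them, read backward, form a path from $q_{\rm start}$ to $q_{\rm acc}$. The last of these steps in the plan resets all counters.

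Consider a step **pay** $P$ on this path. The preceding instruction or **begin** negates $t_P$, so a step **token**$(P)$ lies between the two. The sponsor of this token belongs to a step **inc** $c$, with $c\in P$, that follows the payment. No reset of $c$ lies between the token and this increment. In particular, the increment precedes the final reset of all counters, so it belongs to the path.

Different payments have different tokens, and therefore different increments. If each payment decrements the counter of its increment, the path becomes an accepting run. □

### 4.3 A Machine with One Pool

We use a variant of the functions $A_k$. Let $N_k(0)=0$ for all $k$, let $N_0(m)=m+1$ for $m\ge1$, and let
$$N_{k+1}(m+1)=N_k\big(N_{k+1}(m)+1\big). \tag{1}$$
By induction, each $N_k$ is strictly increasing, $N_1(m)=2m$, and $N_k(m)\ge A_k(m)$ for $k,m\ge1$.

Let $f_k(u)$ be the largest $m$ with $N_k(m)\le u$. Then $f_k$ is nondecreasing, $f_k(0)=0$, and $f_k(u+1)\le f_k(u)+1$. Equation 1 gives
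$$f_{k+1}\big(f_k(u)-1\big)\le f_{k+1}(u)-1\qquad\text{whenever } f_k(u)\ge1. \tag{2}$$

The program $\mathrm{Shrink}_k$ in Figure 2 uses counters $x,h_1,\dots,h_k$ of one pool. The word **repeat** means any number of repetitions, including none.

> $\mathrm{Shrink}_0$: pay.
>
> $\mathrm{Shrink}_{k+1}$:
> 1. **repeat** ($\mathrm{Shrink}_k$; pay; inc $h_{k+1}$).
> 2. Reset $x$.
> 3. **repeat** (pay; inc $x$).
> 4. Reset $h_{k+1}$.

Figure 2: Computing $f_k$ with one pool.

The program is meant to replace $x$ by $f_k(x)$. It cannot prevent a recursive call from paying with the counters of its callers. We show that each unit taken in this way raises the result by at most one, so nothing is gained.

**Lemma 3** *Suppose that $\mathrm{Shrink}_k$ starts with $x=u$ and $h_1=\dots=h_k=0$.*

*(a) If it makes $b$ payments from counters other than $x,h_1,\dots,h_k$, then it ends with $h_1=\dots=h_k=0$ and $x\le f_k(u)+b$.*

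*(b) If $u=N_k(m)$ and $m\ge1$, then it can end with $x=m$ and $b=0$.*

**Proof** Both parts hold for $k=0$, since $f_0(u)=\max(u-1,0)$. We assume them for $k$ and consider $\mathrm{Shrink}_{k+1}$.

(a) Let $b$ count the outside payments made so far. We show that a round of line 1 does not increase
$$\Phi=f_{k+1}(x)+h_{k+1}-b.$$

Suppose that the round, including its recursive call, makes $r$ payments from $h_{k+1}$ or from outside counters. Then $h_{k+1}-b$ changes by $1-r$. After the call, $h_1,\dots,h_k$ are zero, so the next payment either decrements $x$ or is one of these $r$ payments. In both cases, the inductive hypothesis bounds the new value of $x$:
$$0\le x'\le f_k(x)+r-1.$$

If $f_k(x)\ge1$, then Inequality 2 gives
$$f_{k+1}(x')\le f_{k+1}(f_k(x)-1)+r\le f_{k+1}(x)+r-1.$$
If $f_k(x)=0$, then $f_{k+1}(x')\le x'\le r-1$. In neither case does $\Phi$ increase.

After line 2, we thus have $x+h_{k+1}-b\le f_{k+1}(u)$. Line 3 preserves the left side, and the claim follows.

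(b) By Equation 1 and the inductive hypothesis, a round of line 1 can take $x$ from $N_{k+1}(j+1)$ to $N_{k+1}(j)$ while adding one to $h_{k+1}$. We perform $m$ rounds and then move the $m$ units to $x$. □

**Theorem 2** *For all $k,m\ge1$, there is a domain with $6k+m+6$ atoms, $O(k+m)$ operators, and exactly one side effect, with the following properties.*

**Completeness:** *Prim-POP can solve every problem, under every orderly rule.*

**Cost increase:** *Some problem has a one-operator solution, but every plan that Prim-POP can return for it has more than $N_k(m)$ steps.*

*In particular, $7k+6$ atoms suffice for a cost increase above $\mathrm{Ack}(k)$.*

**Proof** Consider the one-pool machine

> **repeat** (inc $x$); $\mathrm{Shrink}_k$; pay $m$ times; accept.

It accepts by Lemma 3(b). Suppose that an accepting run makes $u$ initial increments. There are no outside counters, so Lemma 3(a) gives $f_k(u)\ge m$, which means that $u\ge N_k(m)$. Both properties now follow from Lemma 2.

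The program $\mathrm{Shrink}_0$ has two states. Each further level adds two states for each of its loops and one exit state. The initial reset, the initial loop, and the final payments add $m+2$ states. With the $k+1$ counters and the atom $t_P$, we obtain $6k+m+6$ atoms. □

The example in Section 1.2 has $k=4$ and $m=3$. Indeed, $N_2(m)=2^{m+1}-2$ and $N_4(2)=N_3(3)=65534$, so $N_4(3)=N_3(65535)\ge A_3(65535)$.

## 5 The Complexity of Testing Completeness

Long solutions do not by themselves make completeness hard to decide. We now use a second pool to create an Ackermannian budget (Section 5.1) and to compute within it (Section 5.2). The general scheme of creating a budget and checking afterward that none of it was lost follows Urquhart [1999] and Schnoebelen [2010].

The class ACKERMANN consists of the problems decidable in time $\mathrm{Ack}(p(L))$, where $L$ is the input size and $p$ is primitive recursive. Hardness refers to primitive recursive reductions [Schmitz, 2016].

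### 5.1 Creating a Budget

We use the pools
$$P_0=\{x_0,y_0,h_1,\dots,h_k\},\qquad P_1=\{x_1,y_1,g_1,\dots,g_k\}.$$
The program Shrink runs on $P_0$, with $x=x_0$. Figure 3 shows its counterpart.

> $\mathrm{Grow}_0$: inc $x_0$.
>
> $\mathrm{Grow}_{j+1}$:
> 1. **repeat** (pay $P_0$; inc $g_{j+1}$).
> 2. Reset $x_0$.
> 3. **repeat** (pay $P_1$; inc $x_0$; $\mathrm{Grow}_j$).
> 4. Reset $g_{j+1}$.

Figure 3: Computing $N_j$ with two pools.

**Lemma 4** *Suppose that $\mathrm{Grow}_j$ starts with $x_0=u\ge1$, the other counters of $P_0$ zero, and $g_1=\dots=g_j=0$. If it makes $b$ payments from counters of $P_1$ other than $g_1,\dots,g_j$, then it ends with $g_1=\dots=g_j=0$ and $x_0\le N_j(u+b)$. It can end with $x_0=N_j(u)$ and $b=0$.*

**Proof** The case $j=0$ is immediate. In line 3 of $\mathrm{Grow}_{j+1}$, let $r$ count the payments made so far from $g_{j+1}$ or from outside counters. We maintain $x_0\le N_{j+1}(r)$, which holds initially.

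A round makes one such payment itself and some number $e$ of them in its recursive call. By induction and the strict monotonicity of $N_{j+1}$, it ends with
$$x_0\le N_j\big(N_{j+1}(r)+1+e\big)\le N_j\big(N_{j+1}(r+e)+1\big)=N_{j+1}(r+e+1).$$

Line 1 puts at most $u$ units into $g_{j+1}$, so $r\le u+b$ at the end. To attain the bound, we move all $u$ units and perform $u$ rounds with exact recursive calls. □

### 5.2 Computing within the Budget

**Theorem 3** *Deciding whether Prim-POP can solve a given problem and deciding whether a given selection is complete for Prim-POP are both ACKERMANN-complete. Both remain so for selections with exactly two side effects.*

**Proof** For membership, we enumerate total-order plans up to the bound in Theorem 1 and apply Lemma 1. To test completeness, we do so for each solvable problem; there are at most $6^n$ problems.

By Lemma 2, a machine accepts exactly when Prim-POP solves its test problem, and exactly when its selection is complete. It thus suffices to prove that acceptance by two-pool machines is hard.

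A *register program* has finite control and one register, initially 1. An instruction with constants $(a,e,a',e')$ applies when the register equals $az+e$ for an integer $z\ge0$, and replaces its value by $a'z+e'$. Such instructions express multiplication, division, and divisibility tests by constants. They therefore simulate Turing machines, with register values elementary in the running time [Minsky, 1967].

Hence, for any language in ACKERMANN, a primitive recursive reduction produces a register program and a number $k$ with the following properties. The program accepts exactly when the input is in the language, and in that case it has an accepting run whose register stays below $N_k(k)/4$.

We store the register in $y_0$ or $y_1$ and the spare budget in $x_0$ or $x_1$. The *weight* of a configuration is
$$W=x_0+x_1+2y_0+2y_1.$$
Paying with a register unit in place of a spare unit will lose weight. Figure 4 shows how to apply an instruction while moving the register to the other pool.

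> $\mathrm{Trade}_i(a,a')$: do $a$ times [pay $P_i$; inc $x_j$; inc $x_j$], and then do $a'$ times [pay $P_j$; pay $P_j$; inc $y_j$].
>
> $\mathrm{Move}_i(a,e,a',e')$:
> 1. **repeat** $\mathrm{Trade}_i(a,a')$.
> 2. $\mathrm{Trade}_i(e,e')$; reset $y_i$.
> 3. **repeat** [pay $P_j$; inc $x_i$].
> 4. Reset $x_j$.

Figure 4: Simulating an instruction, where $j=1-i$.

Suppose that $\mathrm{Move}_i$ starts with all counters zero except possibly $y_i$ and $x_j$. It then ends with all counters zero except possibly $y_j$ and $x_i$. Every payment from $P_i$ decrements $y_i$. No bracketed group and no reset increases $W$.

If $W$ is preserved, then all payments from $P_j$ decrement $x_j$, and both resets find their counters empty. In that case, if line 1 has $z$ rounds, the initial value of $y_i$ is $az+e$ and the final value of $y_j$ is $a'z+e'$. Conversely, whenever the instruction applies and both register values are at most $W/4$, there is enough spare budget for such a run.

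The complete machine performs the following stages.

1. Increment $x_0$ a total of $k$ times and run $\mathrm{Grow}_k$.
2. Pay $P_0$ twice and increment $y_1$.
3. Follow the control of the register program, executing each instruction as $\mathrm{Move}_1(a,e,a',e')$ followed by $\mathrm{Move}_0(1,0,1,0)$.
4. In the accepting state of the program, **repeat** [pay $P_1$; inc $x_0$; inc $x_0$], and then reset $y_1$.
5. Run $\mathrm{Shrink}_k$, pay $P_0$ a total of $k$ times, and accept.

Consider an accepting run. No outside counters are available to Grow or Shrink in stages 1 and 5. By Lemma 4, $W\le N_k(k)$ after stage 1. By Lemma 3, $W\ge N_k(k)$ before stage 5. Since $W$ cannot increase in between, it is preserved, and stage 3 follows an accepting run of the register program exactly.

Conversely, an accepting run of the program within the stated bound can be simulated without losing weight. Lemmas 3 and 4 supply the first and last stages. □

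## 6 Justified Partial-Order Plans

We return to Definition 1, on which Fink and Yang based their notion of cost increase. It allows different steps to be justified in different linearizations. We show that this freedom gives even larger cost increases (Section 6.1), and we derive a computable bound for plans of bounded width (Section 6.2).

### 6.1 A Lower Bound

A *lossy channel system* has finite control and one queue. A transition writes a letter, reads a letter, or is silent. A path from $q_{\rm start}$ to $q_{\rm acc}$ is an *accepting run* if its reads can be matched, injectively and in order, with earlier writes of the same letters. Unmatched letters are lost. By inserting silent transitions, we assume that no transition is a self-loop.

We use the theorem that the existence of an accepting run cannot be decided in multiply recursive time [Chambart and Schnoebelen, 2008; Schmitz, 2016]. The multiply recursive functions include Ack and all primitive recursive functions, and they are closed under composition.

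**Theorem 4** *For justified plans, no multiply recursive function of the domain size bounds the cost increase of complete selections, and completeness cannot be decided in multiply recursive time. The same holds for justified plans of width at most $w$, for every $w\ge2$.*

**Proof** We represent the run by one chain of steps and let a second chain relay its messages.

The atoms are the control states, two *message atoms* $m$ and $m'$ for each letter $m$, and three further atoms $z$, $g$, and $t$. Table 3 gives the operators. The first three rows describe transitions from $q$ to $q'$; we call their occurrences *control steps*. Each letter has two relay operators, one requiring $z$ and one requiring $\neg z$.

| Operator | Preconditions | Primary effects | Side effects |
|---|---|---|---|
| **silent** | $q'$ | $q$ | negations of the other control atoms |
| **write** $m$ | $q',\ m$ | $q$ | negations of the other control atoms |
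| **read** $m$ | $q'$ | $m'$ | $q$; negations of the other control atoms; all other primed message atoms |
| **relay** $m$ | $m'$, and $z$ or $\neg z$ | $m$ | the opposite value of $z$; all other unprimed message atoms |
| **begin** | none | $q_{\rm acc}$ | negations of the other control atoms; all message atoms; $z$; $t$ |
| **wipe** | $q_{\rm start}$ | $g$ | negations of all other atoms |
| **finish** | $g$ | all atoms | none |
| **clear**$(a)$ | none | $\neg a$ | none |

Table 3: The domain of a lossy channel system.

In the test problem, all atoms are initially false and the goal is $\{t\}$. The single step **begin** solves it.

*From a run to plans.* Suppose that the system has an accepting run. We construct a justified solution of width at most two for an arbitrary problem. If the goal has no positive literal, a chain of **clear** steps suffices.

Otherwise, the first chain consists of **begin**, the transitions of the run in reverse order, **wipe**, **finish**, and a **clear** step for each negative goal literal. The second chain has one relay for each read, in the same order and with the same letter. The relays alternately require $z$ and $\neg z$. We order each relay after its read and before the matching write.

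Since the matching preserves order, the plan has an *early* linearization, in which every relay immediately follows its read. It also has a *late* linearization, in which every relay immediately precedes its write. The plan is a solution: between **begin** and **wipe**, the message atoms remain true, only the first chain touches control atoms, and only the second touches $z$.

The early linearization shows that no step lies necessarily between a read and its relay, so every read is justified. The late linearization shows that every relay is justified by its write. The goal justifies **finish** and the **clear** steps. Every other step is justified by its successor in the first chain.

*From a plan to a run.* Take any justified solution of the test problem. A maximal step is justified by the goal, so it is **finish**. The plan therefore contains a **wipe**. Let $\omega$ be a minimal **wipe** step, and let $D$ be the set of steps before $\omega$. The set $D$ contains no **wipe** and hence no **finish**. While steps of $D$ are executed from the initial state, at most one control atom holds at a time.

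Two unordered steps of a solution can be executed consecutively, in either order, immediately after their combined predecessors. This is impossible for two relays, since each reverses the value of $z$ that it requires. It is also impossible for two control steps in $D$, since they would require the same control atom and each negates it. Thus, the relays form a chain, and so do the control steps in $D$.

Take a linearization that starts with $D$ and continues with $\omega$. Let $C$ be the set of control steps between the last **begin** of $D$ and $\omega$. Read backward, $C$ is a path from $q_{\rm start}$ to $q_{\rm acc}$.

A step $\beta\in C$ that reads $m$ is justified by a relay $\rho(\beta)$ of $m$. This relay is in turn justified by a step $\sigma(\beta)$ that writes $m$. Both have preconditions negated by $\omega$, so by (T2) both are comparable with $\omega$. No justification for a message atom can pass across $\omega$, which touches that atom. Hence, both steps are in $D$, and $\sigma(\beta)\in C$.

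Let $\beta<\beta'$ be reads in $C$. If $\rho(\beta')\le\rho(\beta)$, then $\beta<\beta'<\rho(\beta)$. This contradicts the justification of $\beta$, since $\beta'$ touches all primed message atoms. Thus, $\rho(\beta)<\rho(\beta')$. Relays touch all unprimed message atoms, so the same argument gives $\sigma(\beta)<\sigma(\beta')$. The map $\sigma$ therefore shows that the reverse of $C$ is an accepting run.

*The bounds.* The selection is complete exactly when the system accepts, and exactly when the test problem has a justified solution. This proves the claim about deciding completeness. If the cost increase had a multiply recursive bound, we could decide acceptance in multiply recursive time by trying all plans for the test problem up to that size, a contradiction. □

### 6.2 An Upper Bound for Bounded Width

To shorten a partial-order plan, we compare its prefixes by the words written along their chains. This comparison is akin to the chain-minor order of Gustedt [1995].

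**Theorem 5** *Given a domain, a selection, and a number $w$, one can compute a number $B$ such that every problem with a justified solution of width at most $w$ has such a solution with at most $B$ steps. In particular, completeness for plans of width at most $w$ is decidable.*

**Proof** Let $\Pi$ be a smallest such solution. Fix a partition into at most $w$ chains, a linearization, and a justifying precondition for every step. Let $\Pi_i$ consist of the first $i$ steps of the linearization, with the partial order of $\Pi$. The *kind* of a step is its operator together with its chain number.

We label each step of $\Pi_i$ with the following information:

- its kind and its justifying literal;
- whether it is *pending*, that is, justified by a precondition outside $\Pi_i$;
- whether it is the first step of its kind;
- for each kind $\kappa$ occurring in $\Pi_i$, whether it is the first step of its own kind that necessarily follows the last step of kind $\kappa$ in $\Pi_i$.

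The set of possible labels is finite and depends only on the domain and $w$. Let $L_i$ be the set of label words of the chains $\beta_1<\dots<\beta_r$ in $\Pi_i$. We claim that there are no $i<j$ such that $\Pi_i$ and $\Pi_j$ use the same set of labels and $L_i\subseteq L_j$. Suppose otherwise.

*A map between the prefixes.* For a nonempty word $u\in L_j$, let $e(u)$ be the earliest step of $\Pi_j$ that ends a chain with word $u$. It is well defined because steps with the same label are comparable. For $\beta\in\Pi_i$, let $\varphi(\beta)$ be the latest of the steps $e(u)$, over the words $u$ of chains ending at $\beta$. The map $\varphi$ preserves labels.

It also preserves strict order. Suppose that $\beta<\beta'$ and $\varphi(\beta)=e(u)$, and let $u'$ be $u$ followed by the label of $\beta'$. In a chain with word $u'$ ending at $e(u')$, the next-to-last step is at least $e(u)$. Therefore, $\varphi(\beta')\ge e(u')>e(u)$.

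*A smaller plan.* Let $\Sigma$ consist of the steps outside $\Pi_j$, together with the goal. We join $\Pi_i$ to $\Sigma$, keeping their internal orders. For $\beta\in\Pi_i$ and $\alpha\in\Sigma$, we put $\beta<\alpha$ exactly when $\varphi(\beta)<\alpha$ in $\Pi$. The result is a partial order, and steps with the same chain number remain comparable.

The steps of $\Sigma$ and the nonpending steps of $\Pi_i$ keep their justifications. A pending step $\beta$ takes the justification of $\varphi(\beta)$. If a step $\gamma$ obstructed it, then $\gamma$ or $\varphi(\gamma)$ would obstruct the justification of $\varphi(\beta)$ in $\Pi$.

*Correctness.* Consider a precondition $l$ of a step $\alpha$. If $\alpha\in\Pi_i$, then its predecessors are unchanged, and we need only check (T2) for steps $\delta\in\Sigma$ that negate $l$. Condition (T2) in $\Pi$ gives $\varphi(\alpha)<\delta$, so $\alpha<\delta$ in the new plan.

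Now let $\alpha\in\Sigma$. If (T1) was witnessed by a step of $\Pi_j$, we may take that step to be the first of its kind. Its label is unique in $\Pi_j$ and occurs in $\Pi_i$. It thus has a preimage under $\varphi$, which witnesses (T1) in the new plan.

Condition (T2) is unchanged for $\delta\in\Sigma$. Suppose that $\delta\in\Pi_i$ negates $l$ and has kind $\kappa$, and let $\delta^*$ be the last step of kind $\kappa$ in $\Pi_j$. In $\Pi$, some achiever $\eta$ satisfies $\varphi(\delta)\le\delta^*<\eta<\alpha$. If $\eta\in\Sigma$, it also serves for $\delta$.

Otherwise, we may take $\eta$ to be the first step of its kind after $\delta^*$. Its label is again unique, so $\eta=\varphi(\eta')$ for some $\eta'\in\Pi_i$. This label says that $\eta'$ follows all steps of kind $\kappa$ in $\Pi_i$. Hence, $\delta<\eta'<\alpha$.

The new plan is a smaller justified solution of width at most $w$. This contradiction proves the claim.

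*Computing the bound.* Each $L_i$ is a finite language closed under deleting letters. Higman's lemma states that finite sequences over a well-quasi-order are well-quasi-ordered by embedding [Higman, 1952]. Apply it first to words and then to finite lists of words. It follows that every infinite sequence of such languages has a member contained in a later member that uses the same letters.

Consider the tree of all finite sequences of such languages that avoid this pattern and whose $i$th member has only words of length at most $i$. The tree is finitely branching and has no infinite branch, so it is finite. We can construct it exhaustively, and its depth is the required bound $B$. □

## 7 Conclusions

We have shown that completeness alone places almost no limit on the cost of using primary effects in partial-order planning.

**Causal-link planning**
The worst-case cost increase is $\mathrm{Ack}(\Theta(n))$, and a single side effect suffices to reach it. With two side effects, testing completeness is Ackermann-complete. An algorithm that selects primary effects therefore needs an explicit cost limit, such as the one used by Fink and Yang. Protecting links from repeated effects restores an exponential bound, at the price of solving fewer problems. We have not determined the complexity of testing completeness with exactly one side effect.

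**Justified plans**
The cost increase is at most exponential for one chain and has no multiply recursive bound for two. It has a computable bound for every fixed number of chains. We do not know whether a computable bound exists when the width is unrestricted. These results concern the plans themselves. We make no claim about the search of Fink and Yang's Prim-TWEAK planner, which does not insert operators for preconditions that are already satisfied.

## References

[Bylander, 1994] Tom Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69:165–204, 1994.

[Chambart and Schnoebelen, 2008] Pierre Chambart and Philippe Schnoebelen. The ordinal recursive complexity of lossy channel systems. In *Proceedings of the Symposium on Logic in Computer Science*, 2008.

[Chapman, 1987] David Chapman. Planning for conjunctive goals. *Artificial Intelligence*, 32:333–377, 1987.

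[Dekker and Behnke, 2024] Maurice Dekker and Gregor Behnke. Barely decidable fragments of planning. In *Proceedings of the European Conference on Artificial Intelligence*, 2024.

[Figueira *et al.*, 2011] Diego Figueira, Santiago Figueira, Sylvain Schmitz, and Philippe Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. In *Proceedings of the Symposium on Logic in Computer Science*, 2011.

[Fink and Yang, 1992] Eugene Fink and Qiang Yang. Formalizing plan justifications. In *Proceedings of the Ninth Conference of the Canadian Society for Computational Studies of Intelligence*, pages 9–14, 1992.

[Fink and Yang, 1997] Eugene Fink and Qiang Yang. Automatically selecting and using primary effects in planning: Theory and experiments. *Artificial Intelligence*, 89:285–315, 1997.

[Gustedt, 1995] Jens Gustedt. Well quasi ordering finite posets and formal languages. *Journal of Combinatorial Theory, Series B*, 65:111–124, 1995.

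[Higman, 1952] Graham Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society*, s3-2:326–336, 1952.

[McAllester and Rosenblitt, 1991] David McAllester and David Rosenblitt. Systematic nonlinear planning. In *Proceedings of the Ninth National Conference on Artificial Intelligence*, 1991.

[Minsky, 1967] Marvin Minsky. *Computation: Finite and Infinite Machines*. Prentice Hall, 1967.

[Olz and Bercher, 2019] Conny Olz and Pascal Bercher. Eliminating redundant actions in partially ordered plans: A complexity analysis. In *Proceedings of the International Conference on Automated Planning and Scheduling*, 2019.

[Penberthy and Weld, 1992] J. Scott Penberthy and Daniel S. Weld. UCPOP: A sound, complete, partial-order planner for ADL. In *Proceedings of the Third International Conference on Principles of Knowledge Representation and Reasoning*, pages 103–114, 1992.

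[Schmitz, 2016] Sylvain Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 8(1), 2016.

[Schmitz, 2019] Sylvain Schmitz. The parametric complexity of lossy counter machines. In *Proceedings of the International Colloquium on Automata, Languages, and Programming*, 2019.

[Schnoebelen, 2010] Philippe Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In *Proceedings of the Symposium on Mathematical Foundations of Computer Science*, 2010.

[Urquhart, 1999] Alasdair Urquhart. The complexity of decision procedures in relevance logic II. *Journal of Symbolic Logic*, 64:1774–1802, 1999.
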